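\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\IN}{\widehat I_N}
\newcommand{\JN}{\widehat J_N}
\newcommand{\HN}{\widehat H_N}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1: }}

\begin{document}

\title{A short proof of the non-central limit theorem for the Whittle estimator of a Rosenblatt process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bardet and Tudor showed that the Whittle estimator of the self-similarity index $H$ of a Rosenblatt process is strongly consistent and has a Rosenblatt limit at the rate $N^{1-H}$. We give a short proof of this theorem. Any two values of the periodogram are nonnegatively correlated, and this reduces the problem to one sample covariance at a fixed lag. We also correct the limiting constant and prove that it is positive.
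\end{abstract}

\noindent{\bf AMS Classification Numbers:} Primary 60G18; Secondary 60F05, 60H05, 62F12.

\smallskip
\noindent{\bf Key words:} Rosenblatt process; Whittle estimator; integrated periodogram; Wiener chaos.

\section{Introduction}

The Rosenblatt process is the simplest non-Gaussian limit in the theorems of Taqqu \cite{Ta} and of Dobrushin and Major \cite{DM} on long-memory sequences. It has the covariance of a fractional Brownian motion of index $H\in(1/2,1)$. An estimator of $H$ designed for the Gaussian model can therefore be applied to it unchanged, although its fluctuations may be quite different.

For Whittle's estimator, asymptotic normality at the rate $\sqrt N$ under long memory is due to Fox and Taqqu \cite{FT} in the Gaussian case and to Giraitis and Surgailis \cite{GS} for linear processes. Giraitis and Taqqu \cite{GT} found slower rates and non-Gaussian limits for polynomials of Gaussian sequences. For the Rosenblatt process, Tudor and Viens \cite{TV} proved that the normalized quadratic variation is asymptotically a multiple of the last observed value. This was extended to longer filters in \cite{CTV}, and related limits for moving averages are obtained in \cite{Tr}.

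The theorem considered here is that of Bardet and Tudor \cite[Theorem 1]{BT}. They expand the integrated periodogram into Wiener chaoses and treat all lags together. This leads to triple sums of fourfold and sixfold singular integrals, which are estimated region by region with the help of decay rates for the Fourier coefficients of the weight function.

We replace these estimates by the inequality
\[
\Var\int g(\lambda)\IN(\lambda)\,d\lambda\ \le\ \|g\|_\infty^2\,\Var\int \IN(\lambda)\,d\lambda ,
\]
where $\IN$ is the periodogram. It holds because $\IN(\lambda)$ is a sum of two squares of double Wiener--It\^o integrals, and such squares are nonnegatively correlated. By the Weierstrass theorem, it is then enough to treat $g(\lambda)=\cos k\lambda$ with $k$ fixed. There the error is negligible simply because a certain signed measure has total mass zero. No sum over lags is estimated, and the resulting limit theorem holds for every continuous weight.

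The correlation inequality for squares is known. It goes back to the independence criterion of Rosi\'nski and Samorodnitsky \cite{RS}, and we reproduce the proof of Nourdin and Rosi\'nski \cite[(3.6)]{NR}. The fixed-lag statement is essentially that of \cite{TV,CTV}; we prove it by a covariance bound, in the spirit of the reduction principle of \cite{Ta}. Trigonometric approximation and the final Taylor expansion belong to the classical scheme of Hannan \cite{Ha} and of \cite{FT}. Our contribution is to use the correlation inequality to make that approximation work at the rate $N^{1-H}$. All these steps are proved below from textbook facts. The constant we obtain is not the one printed in \cite{BT}, which needs correction.

Section 2 fixes the notation and Section 3 states the limit theorems. Section 4 discusses the constant. The proofs are gathered in Section 5.

\section{Preliminaries}

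An integral in the frequency variable written without limits is over $[-\pi,\pi]$. We denote by $\cC$ the space of even continuous functions on $[-\pi,\pi]$ with the supremum norm. The functions $c_k(\lambda)=\cos k\lambda$, $k\ge0$, span a dense subspace of $\cC$. The norm of $L^2(\Omega)$ is $\|\cdot\|_2$, and $K$ stands for constants that depend only on $H$.

\subsection{Multiple stochastic integrals}

Let $I_n$ be the $n$-fold Wiener--It\^o integral with respect to a Brownian motion $(W_t)_{t\in\R}$; see \cite[Chapter 1]{N}. These integrals are centered, those of different orders are orthogonal, and
\begin{equation}\label{iso}
\E I_n(\phi)^2=n!\,\|\widetilde\phi\|^2\le n!\,\|\phi\|^2,\qquad \phi\in L^2(\R^n),
\end{equation}
where $\widetilde\phi$ is the symmetrization of $\phi$. For symmetric $a,b\in L^2(\R^2)$, the product formula reads
\begin{equation}\label{prod}
I_2(a)I_2(b)=I_4(a\otimes b)+4I_2(a\otimes_1 b)+2\langle a,b\rangle,
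\qquad (a\otimes_1b)(y,z)=\int_\R a(y,x)b(z,x)\,dx .
\end{equation}

\subsection{The Rosenblatt process}

Fix $H\in(1/2,1)$ and put $e_u(y)=\beta(\frac H2,1-H)^{-1/2}(u-y)_+^{H/2-1}$. The beta integral gives
\begin{equation}\label{beta}
\int_\R e_u(y)e_v(y)\,dy=|u-v|^{H-1},\qquad u\ne v .
\end{equation}
The Rosenblatt process with index $H$ and scale $C>0$ is
\[
Z_t=C\kappa\, I_2\Big(\int_0^t e_u\otimes e_u\,du\Big),\qquad \kappa^2=\frac{H(2H-1)}2 .
\]
It is $H$-self-similar, and $\E Z_1^2=C^2$ by \eqref{iso} and \eqref{beta}. Hence, for every $N$, the variable
\[
R_N=Z_N/(CN^H)
\]
has the law of the standard Rosenblatt variable $R=Z_1/C$. The increments are
\[
Y_j=Z_{j+1}-Z_j=C\kappa I_2(L_j),\qquad L_j=\int_0^1e_{j+u}\otimes e_{j+u}\,du .
\]
They form a stationary sequence with covariance $C^2r_H$, where, for $1/2<h<1$,
\begin{equation}\label{cov}
r_h(k)=h(2h-1)\int_0^1\!\int_k^{k+1}|u-v|^{2h-2}\,dv\,du=\int c_kf_h .
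\end{equation}
Here $f_h$ is the spectral density of fractional Gaussian noise (see \cite[Chapter 2]{B}):
\[
f_h(\lambda)=\frac{\Gamma(2h+1)\sin\pi h}{\pi}\,S_h(\lambda),\qquad
S_h(\lambda)=(1-\cos\lambda)\sum_{k\in\Z}|\lambda+2k\pi|^{-1-2h}.
\]

\subsection{The Whittle estimator}

The periodogram, its integral against a bounded weight $g$, and the target of that integral are
\[
\IN(\lambda)=\frac1{2\pi N}\Big|\sum_{j=0}^{N-1}Y_je^{-ij\lambda}\Big|^2,\qquad
\JN(g)=\int g\,\IN,\qquad J(g)=C^2\int gf_H .
\]
In particular, for $0\le k<N$,
\begin{equation}\label{lag}
\JN(c_k)=\frac1N\sum_{j=0}^{N-k-1}Y_jY_{j+k}.
\end{equation}
For $h\in[1/2,1]$ let $g_h=a_hS_h$, where the constant $a_h>0$ is determined by
\begin{equation}\label{norm}
\int\log g_h=0 .
\end{equation}
Put $w_h=1/g_h$, and define $\sigma_h>0$ for $1/2<h<1$ by $f_h=\sigma_h^2g_h$. The Whittle estimators are
\[
\HN\in\operatorname*{Argmin}_{1/2\le h\le1}\JN(w_h),\qquad
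\widehat C_N=\frac1{\sigma_{\HN}}\Big(\frac{\JN(w_{\HN})}{2\pi}\Big)^{1/2},
\]
with any measurable choice of the minimizer. We use the closed interval so that a minimizer always exists. We shall see that, almost surely, all minimizers lie in $(1/2,1)$ for large $N$. Then $\widehat C_N$ is defined, and minimizing over the open interval, as in \cite{BT}, gives the same estimator.

\section{Limit theorems for the Whittle estimator}

Multiplying the data by a positive constant leaves $\HN$ unchanged and multiplies $\widehat C_N$ by that constant. We therefore take $C=1$, except in the statements of Theorem \ref{main} and Corollary \ref{scale}. Set
\[
H_*=\frac{H+1}2,\qquad \theta=\frac{8\kappa}{H(H+1)}=4\sqrt{\frac{2(2H-1)}{H(1+H)^2}},
\]
and, for $g\in\cC$,
\[
\Delta_N(g)=N^{1-H}\big(\JN(g)-J(g)\big)-\theta R_N\int gf_{H_*} .
\]
The map $\Delta_N$ is linear. The main task is to show that $\Delta_N(g)$ tends to zero.

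\subsection{Chaos decomposition at a fixed lag}

Fix $k\ge0$. Let $\nu$ be the measure $|u-v|^{H-1}du\,dv$ on $[0,1]\times[k,k+1]$, and let $m$ be its mass. By \eqref{beta}, and by \eqref{cov} with $h=H_*$,
\[
L_j\otimes_1L_{j+k}=\int_{\R^2} e_{j+u}\otimes e_{j+v}\,\nu(du,dv),\qquad 4\kappa m=\theta\, r_{H_*}(k).
\]
The kernel $L_j$ is given by the same integral, with $\nu$ replaced by the uniform probability measure $\nu_0$ on the diagonal of $[0,1]^2$. Thus
\begin{equation}\label{M}
M_j:=L_j\otimes_1L_{j+k}-mL_j=\int_{\R^2} e_{j+u}\otimes e_{j+v}\,\mu(du,dv),
\end{equation}
where $\mu=\nu-m\nu_0$ is a finite signed measure on $[0,k+1]^2$ of \emph{total mass zero}. The product formula \eqref{prod} now gives
\begin{equation}\label{xi}
\xi_j:=Y_jY_{j+k}-r_H(k)-\theta\, r_{H_*}(k)Y_j=\kappa^2I_4(L_j\otimes L_{j+k})+4\kappa^2I_2(M_j).
\end{equation}
The partial sums of both terms on the right are negligible, which yields the first result.

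\begin{prop}\label{fixed}
For every $k\ge0$, $\|\Delta_N(c_k)\|_2\to0$ as $N\to\infty$.
\end{prop}

\subsection{Asymptotic behavior of the integrated periodogram}

The variance and the bias of $\JN(g)$ are both controlled by the supremum norm of $g$.

\begin{prop}\label{unif}
For every $g\in\cC$ and $N\ge1$,
\[
\Var\JN(g)\le\|g\|_\infty^2\Var\JN(1)\qquad\mbox{and}\qquad
|\E\JN(g)-J(g)|\le K\|g\|_\infty N^{2H-2}.
\]
\end{prop}

Proposition \ref{fixed} therefore extends by density.

\begin{prop}\label{all}
For every $g\in\cC$, $\|\Delta_N(g)\|_2\to0$ as $N\to\infty$.
\end{prop}

For consistency we need a uniform law of large numbers. It allows a discontinuity at $\lambda=0$, because $w_h(\lambda)$ has one at $(h,\lambda)=(1/2,0)$.

\begin{prop}\label{lln}
Let $T$ be a compact interval. Suppose that $(h,\lambda)\mapsto u_h(\lambda)$ is bounded and continuous on $T\times\{0<|\lambda|\le\pi\}$, and even in $\lambda$. Then $\sup_{h\in T}|\JN(u_h)-J(u_h)|\to0$ almost surely.
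\end{prop}

These propositions give the theorem of Bardet and Tudor. A dot denotes differentiation in $h$.

\begin{theorem}\label{main}
Let $H\in(1/2,1)$ and $C>0$. As $N\to\infty$,
\[
\HN\xrightarrow{\ a.s.\ }H\qquad\mbox{and}\qquad N^{1-H}(\HN-H)\xrightarrow{\ \mathcal D\ }\gamma(H)R,
\]
where $R$ is a standard Rosenblatt variable and
\begin{equation}\label{gamma}
\gamma(H)=-4\sqrt{\frac{2(2H-1)}{H(1+H)^2}}\ \Big(\int f_{(H+1)/2}\,\dot w_H\Big)\Big(\int f_H\,\ddot w_H\Big)^{-1}.
\end{equation}
More precisely, $N^{1-H}(\HN-H)-\gamma(H)R_N\to0$ in probability.
\end{theorem}

\begin{corollary}\label{scale}
In the same setting, $\widehat C_N\to C$ almost surely and $N^{1-H}(\widehat C_N-C)\to C\rho(H)R$ in distribution, where
\[
\rho(H)=\frac\theta{4\pi}\int\frac{f_{H_*}}{f_H}-\gamma(H)\frac{\dot\sigma_H}{\sigma_H}.
\]
\end{corollary}

\section{The limiting constant}\label{const}

This section is not needed for the proof of Theorem \ref{main}. Put $s_h=\partial_h\log g_h$ and $q=f_{H_*}/f_H$. By \eqref{score} below,
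\begin{equation}\label{gamma2}
\gamma(H)=\theta\,\frac{\int s_H\,q}{\int s_H^2}.
\end{equation}
The next statement shows that the limit is never degenerate, so that $N^{1-H}$ is the exact rate.

\begin{prop}\label{pos}
For every $H\in(1/2,1)$, $\gamma(H)>0$.
\end{prop}

In our notation, the constant printed in \cite[(20)]{BT} is $\gamma_0(H)=4\pi\theta\int q\big/\int s_H^2$. (All references to \cite{BT} concern the arXiv version.) The difference comes from three slips in that text.
\begin{itemize}
\item The proof there uses the weight $\dot w_H$ and produces a minus sign, but the statement has $w_H$ in place of $-\dot w_H$.
\item The normalizing constant in \cite[(7)]{BT} is twice the one that gives $\E Z_1^2=C^2$, and this doubles $\theta$. Our $\theta$ agrees with the constant $4d(H)$ found in \cite{TV} for the lag $k=0$.
\item The factor $1/(2\pi)$ in the contrast is lost in the last step of the proof.
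\end{itemize}
The two formulas are not equivalent. Indeed $\gamma/\gamma_0=\int s_Hq\big/(4\pi\int q)$, and in this quotient $q$ may be replaced by its multiple $g_{H_*}/g_H$. As $H\to1$, Lemma \ref{fact} below shows that $g_{H_*}/g_H\to1$ and $s_H\to s_1$ for $\lambda\neq0$, and that these functions are dominated by fixed multiples of $|\lambda|^{-1/2}$ and $1+|\log|\lambda||$ respectively. Since $\int s_1=0$, we get $\gamma(H)/\gamma_0(H)\to0$.

\section{Proofs}

The following factorization contains all the regularity that we use.

\begin{lemma}\label{fact}
We have $w_h(\lambda)=|\lambda|^{2h-1}e^{\ell(h,\lambda)}$ for $0<|\lambda|\le\pi$, where $\ell$, $\partial_\lambda \ell$, $\partial_h\ell$ and $\partial_h^2\ell$ are continuous on $[1/2,1]\times[-\pi,\pi]$.
\end{lemma}

\noindent{\bf Proof: }Write $S_h(\lambda)=|\lambda|^{1-2h}A(h,\lambda)$ with
\[
A(h,\lambda)=\frac{1-\cos\lambda}{\lambda^2}\Big(1+|\lambda|^{1+2h}\sum_{k\ne0}|\lambda+2k\pi|^{-1-2h}\Big).
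\]
The series and its termwise derivatives converge uniformly, and $A>0$ on the closed rectangle. So $\log A$ has the stated regularity. By \eqref{norm}, $\ell=-\log A+\frac1{2\pi}\int\big((1-2h)\log|\lambda|+\log A\big)d\lambda$. \qed

\pf{Proposition \ref{fixed}}
The kernels in \eqref{xi} for different $j$ are translates of one another, so their inner products depend only on the difference $n$ of the indices. As $n\to\infty$,
\[
\langle L_0\otimes L_k,L_n\otimes L_{n+k}\rangle=\langle L_0,L_n\rangle^2=O(n^{4H-4})=o(n^{2H-2}).
\]
For $n>k+1$, formulas \eqref{beta} and \eqref{M} give
\[
\langle M_0,M_n\rangle=n^{2H-2}\iint\Big(1+\frac{u'-u}n\Big)^{H-1}\Big(1+\frac{v'-v}n\Big)^{H-1}\mu(du,dv)\,\mu(du',dv').
\]
(Fubini's theorem applies because $e_u\ge0$ and the last integrand is bounded.) The integrand tends to $1$ uniformly and $\mu$ has mass zero, so this is also $o(n^{2H-2})$. By \eqref{iso}, and since $2H-2>-1$,
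\[
\Big\|\sum_{j=0}^{N-1}\xi_j\Big\|_2^2\le KN\sum_{n=0}^{N-1}\big(\langle L_0,L_n\rangle^2+|\langle M_0,M_n\rangle|\big)=o(N^{2H}).
\]
Finally, \eqref{lag} gives $N^H\Delta_N(c_k)=\sum_{j=0}^{N-1}\xi_j-\sum_{j=N-k}^{N-1}Y_jY_{j+k}$, and the last sum has norm at most $k\|Y_0Y_k\|_2$. \qed

\pf{Proposition \ref{unif}}
1. Let $F=I_2(a)$ and $G=I_2(b)$ with $a,b$ symmetric. Keeping only the fourth chaos in \eqref{prod}, we get
\[
\E F^2G^2\ge 4!\,\|\widetilde{a\otimes b}\|^2
=4\|a\|^2\|b\|^2+4\langle a,b\rangle^2+16\|a\otimes_1b\|^2\ge\E F^2\,\E G^2 .
\]
The equality sorts the $24$ permutations into the $4$ that preserve the pair $\{1,2\}$, the $4$ that exchange it with $\{3,4\}$, and the other $16$. Thus $\Cov(F^2,G^2)\ge0$. Now
\[
2\pi N\,\IN(\lambda)=\Big(\sum_{j=0}^{N-1}Y_j\cos j\lambda\Big)^2+\Big(\sum_{j=0}^{N-1}Y_j\sin j\lambda\Big)^2
\]
is a sum of two such squares. Hence $\Cov(\IN(\lambda),\IN(\lambda'))\ge0$ for all $\lambda,\lambda'$, and
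\[
\Var\JN(g)=\iint g(\lambda)g(\lambda')\Cov\big(\IN(\lambda),\IN(\lambda')\big)\,d\lambda\,d\lambda'\le\|g\|_\infty^2\Var\JN(1).
\]
2. By Lemma \ref{fact}, the periodic function $f=f_H$ satisfies $f(\lambda)\le K|\lambda|^{1-2H}$ and $|f'(\lambda)|\le K|\lambda|^{-2H}$ for $0<|\lambda|\le\pi$. For $|t|\le1$, splitting the integral at $|\lambda|=2|t|$ gives
\[
\int|f(\lambda+t)-f(\lambda)|\,d\lambda\le2\int_{|\lambda|\le3|t|}f+|t|\int_{|t|\le|\lambda|\le\pi}|f'|\le K|t|^{2-2H}.
\]
The final bound is trivial for $|t|>1$. The mean $\E\IN$ is the convolution of $f$ with the Fej\'er kernel, which has integral $1$ and is at most $\pi\sin^2(Nt/2)/(2Nt^2)$ on $[-\pi,\pi]$. Therefore
\[
\int|\E\IN-f|\le\frac KN\int_\R\frac{\sin^2(Nt/2)}{|t|^{2H}}\,dt\le KN^{2H-2},
\]
which gives the bound on the bias. \qed

\pf{Proposition \ref{all}}
Proposition \ref{fixed} with $k=0$ shows that $\Var\JN(1)\le KN^{2H-2}$. Since $\|R_N\|_2=1$ and $\int f_{H_*}=1$, Proposition \ref{unif} then gives $\|\Delta_N(g)\|_2\le K\|g\|_\infty$ for all $N$ and all $g\in\cC$. If $p$ is a finite linear combination of the $c_k$, Proposition \ref{fixed} yields $\limsup_N\|\Delta_N(g)\|_2\le K\|g-p\|_\infty$. The right side can be made arbitrarily small. \qed

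\pf{Proposition \ref{lln}}
The sequence $(Y_j)$ is obtained by applying one measurable function to the shifts of the i.i.d.\ sequence of paths $(W_{i+t}-W_i)_{0\le t\le1}$, $i\in\Z$. It is therefore ergodic. By \eqref{lag} and Birkhoff's theorem, almost surely $\JN(c_k)\to J(c_k)$ for all $k$. On this event the linear functionals $\JN$ on $\cC$ have bounded norms $\JN(1)$ and converge on a dense subspace. So they converge to $J$ uniformly on compact subsets of $\cC$.

Take $\chi\in\cC$ with $0\le\chi\le1$ and $\chi=1$ near $0$. The family $\{(1-\chi)u_h:h\in T\}$ is compact in $\cC$, and $|\chi u_h|\le\|u\|_\infty\chi$. Hence
\[
\limsup_N\,\sup_{h\in T}|\JN(u_h)-J(u_h)|\le2\|u\|_\infty J(\chi),
\]
and $J(\chi)\to0$ as the support of $\chi$ shrinks to $\{0\}$. \qed

\pf{Theorem \ref{main}}
1. By Lemma \ref{fact}, the functions $h\mapsto\JN(w_h)$ and $h\mapsto J(w_h)$ are continuous on $[1/2,1]$, and Proposition \ref{lln} applies to $w_h$ on this interval. By \eqref{norm},
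\[
J(w_h)-J(w_H)=\sigma_H^2\int\Big(\frac{w_h}{w_H}-1-\log\frac{w_h}{w_H}\Big).
\]
This is positive for $h\ne H$, because $x-1-\log x>0$ for $x\ne1$ and the two weights have different orders at $\lambda=0$. So the contrast converges uniformly, almost surely, to a continuous function whose only minimizer is $H$. All its minimizers therefore tend to $H$.

2. Let $T\subset(1/2,1)$ be a compact interval with $H$ in its interior. By Lemma \ref{fact},
\[
s_h=\partial_h\log g_h=-2\log|\lambda|-\partial_h\ell,\qquad \dot w_h=-s_hw_h,\qquad \ddot w_h=(s_h^2-\dot s_h)w_h .
\]
Thus $w$, $\dot w$ and $\ddot w$, set equal to zero at $\lambda=0$, are continuous on $T\times[-\pi,\pi]$. Differentiating \eqref{norm} twice gives $\int s_h=\int\dot s_h=0$. Since $f_Hw_H=\sigma_H^2$, it follows that
\begin{equation}\label{score}
J(\dot w_H)=0,\qquad J(\ddot w_H)=\sigma_H^2\int s_H^2>0 .
\end{equation}
Almost surely, for large $N$, the minimizer $\HN$ is interior to $T$, and then
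\[
0=\JN(\dot w_{\HN})=\JN(\dot w_H)+(\HN-H)D_N,\qquad D_N=\int_0^1\JN\big(\ddot w_{H+t(\HN-H)}\big)\,dt .
\]
By step 1 and Proposition \ref{lln}, $D_N\to J(\ddot w_H)$ almost surely. By Proposition \ref{all} and \eqref{score},
\[
N^{1-H}\JN(\dot w_H)=\theta R_N\int\dot w_Hf_{H_*}+o_P(1).
\]
Since $R_N$ has the law of $R$ for every $N$, we obtain $N^{1-H}(\HN-H)=\gamma(H)R_N+o_P(1)$, and with it the convergence in distribution. \qed

\pf{Corollary \ref{scale}}
The function $h\mapsto\sigma_h$ is continuously differentiable, and $J(w_H)=2\pi\sigma_H^2$. So consistency follows from Proposition \ref{lln} and Theorem \ref{main}. Taylor's formula at the minimizer gives $\JN(w_{\HN})=\JN(w_H)+O_P(N^{2H-2})$. By Proposition \ref{all} and Theorem \ref{main},
\[
\frac{\JN(w_{\HN})}{2\pi\sigma_H^2}=1+N^{H-1}\Big(\frac{\theta R_N}{2\pi}\int\frac{f_{H_*}}{f_H}+o_P(1)\Big),\qquad
\frac{\sigma_H}{\sigma_{\HN}}=1-N^{H-1}\Big(\frac{\dot\sigma_H}{\sigma_H}\gamma(H)R_N+o_P(1)\Big).
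\]
The estimator $\widehat C_N$ is the square root of the first quantity multiplied by the second. \qed

\pf{Proposition \ref{pos}}
We first show that $g_h/g_H$ is strictly decreasing on $(0,\pi)$ when $H<h\le1$. This is a standard monotone likelihood ratio argument (see \cite{Ka} for the general theory). The gamma integral gives
\[
S_h(\lambda)=\frac{1-\cos\lambda}{\Gamma(h+1/2)}\int_0^\infty t^{h-1/2}\,\Theta_t(\lambda)\,dt,\qquad
\Theta_t(\lambda)=\sum_{k\in\Z}e^{-t(\lambda+2k\pi)^2}.
\]
With $x=e^{-1/(4t)}$, Poisson summation and Jacobi's triple product give
\[
\sqrt{4\pi t}\ \Theta_t(\lambda)=\sum_{n\in\Z}x^{n^2}e^{in\lambda}=\prod_{n\ge1}(1-x^{2n})(1+2x^{2n-1}\cos\lambda+x^{4n-2}).
\]
Hence, for $0<\lambda<\lambda'<\pi$, the ratio
\[
\psi(t)=\frac{\Theta_t(\lambda)}{\Theta_t(\lambda')}=\prod_{n\ge1}\Big(1+\frac{\cos\lambda-\cos\lambda'}{\cosh\frac{2n-1}{4t}+\cos\lambda'}\Big)
\]
is strictly increasing in $t$. Let $\tau$ have a density proportional to $t^{H-1/2}\Theta_t(\lambda')$ on $(0,\infty)$. Two strictly increasing functions of $\tau$ have positive covariance, so
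\[
\frac{(g_h/g_H)(\lambda)}{(g_h/g_H)(\lambda')}=\frac{\E[\tau^{h-H}\psi(\tau)]}{\E[\tau^{h-H}]\,\E[\psi(\tau)]}>1 .
\]

Taking $h=H_*$ shows that $q$ is strictly decreasing on $(0,\pi)$. Letting $h\downarrow H$ in $(h-H)^{-1}\log(g_h/g_H)$ shows that $s_H$ is nonincreasing there. The even function $s_H$ has integral zero and is not identically zero, so it changes sign at some $\lambda_0\in(0,\pi)$. Thus $\int s_Hq=\int s_H\,(q-q(\lambda_0))>0$, and \eqref{gamma2} completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BT} J.-M. Bardet and C. A. Tudor (2014). Asymptotic behavior of the Whittle estimator for the increments of a Rosenblatt process. {\it J. Multivariate Anal.} 131, 1--16. arXiv:1302.5890.

\bibitem{B} J. Beran (1994). {\it Statistics for Long-Memory Processes}. Chapman and Hall.

\bibitem{CTV} A. Chronopoulou, C. A. Tudor and F. G. Viens (2009). Variations and Hurst index estimation for a Rosenblatt process using longer filters. {\it Electron. J. Stat.} 3, 1393--1435.

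\bibitem{DM} R. L. Dobrushin and P. Major (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. {\it Z. Wahrsch. Verw. Gebiete} 50, 27--52.

\bibitem{FT} R. Fox and M. S. Taqqu (1986). Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. {\it Ann. Statist.} 14, 517--532.

\bibitem{GS} L. Giraitis and D. Surgailis (1990). A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate. {\it Probab. Theory Related Fields} 86, 87--104.

\bibitem{GT} L. Giraitis and M. S. Taqqu (1999). Whittle estimator for finite-variance non-Gaussian time series with long memory. {\it Ann. Statist.} 27, 178--203.

\bibitem{Ha} E. J. Hannan (1973). The asymptotic theory of linear time-series models. {\it J. Appl. Probab.} 10, 130--145.

\bibitem{Ka} S. Karlin (1968). {\it Total Positivity}, Vol. I. Stanford University Press.

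\bibitem{NR} I. Nourdin and J. Rosi\'nski (2014). Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws. {\it Ann. Probab.} 42, 497--526.

\bibitem{N} D. Nualart (2006). {\it The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

\bibitem{RS} J. Rosi\'nski and G. Samorodnitsky (1999). Product formula, tails and independence of multiple stable integrals. In {\it Advances in Stochastic Inequalities}, Contemp. Math. 234, 169--194.

\bibitem{Ta} M. S. Taqqu (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. {\it Z. Wahrsch. Verw. Gebiete} 31, 287--302.

\bibitem{Tr} T. T. Diu Tran (2016). Non-central limit theorems for quadratic functionals of Hermite-driven long memory moving average processes. arXiv:1607.08278.

\bibitem{TV} C. A. Tudor and F. G. Viens (2009). Variations and estimators for self-similarity parameters via Malliavin calculus. {\it Ann. Probab.} 37, 2093--2134.

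\end{thebibliography}

\end{document}
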